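# From mean forecasts to distribution forecasts in semiparametric generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric generalized linear models for time series specify a conditional mean and leave the exponential family unspecified. We determine what not knowing the family costs a forecaster. Suppose that the responses lie in a known interval of length at most $L$, or that the conditional means do and the family satisfies a Bernstein moment condition at scale $L$. We give an explicit procedure that turns any point forecasts into forecasts of the whole conditional distribution. Over $n$ steps, its expected cumulative squared Wasserstein error is at most an absolute constant times the sum of two terms: $L^2\log n$, and the expected cumulative squared error in the forecast means. The bound is uniform over the family and requires no stationarity, ergodicity or mixing. It extends to an oracle inequality under misspecification. Both terms are unavoidable. If the response distributions are only assumed to be ordered by likelihood ratio, the worst-case cost rises from order $\log n$ to at least order $n^{1/3}$.

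## 1 Introduction

Disease surveillance and health planning need more than an expected count. The chance of an outbreak and the expected demand above a hospital's capacity both depend on the whole conditional distribution, which is hard to specify. For the polio counts of Zeger (1988), for instance, Fung and Huang (2016) report that neither a Poisson nor a negative-binomial model fits well.

Their remedy, following Rathouz and Gao (2009), is the model
$$
Y_t\mid\mathcal F_{t-1}\sim F_{\mu_t},\qquad t=1,2,\ldots \tag{1}
$$
Here $\mathcal F_{t-1}$ is the information available before $Y_t$ is observed, $\mu_t=E(Y_t\mid\mathcal F_{t-1})$, and $F_\mu$ is the exponential tilt with mean $\mu$ of an unknown distribution $F$. We will return to three examples.

**Example 1 (Bounded autoregression).** The responses lie in $[0,1]$, the value $\mu_1\in(0,1)$ is given, and $\mu_t=\beta_0+\beta_1\mu_{t-1}+\beta_2Y_{t-1}$. The coefficients are nonnegative with sum at most one, and $\beta_1>0$. The integrated case $\beta_1+\beta_2=1$ is allowed.

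**Example 2 (Counts with trend and seasonality).** The responses are unbounded counts and $\log\mu_t=x_t^T\beta$. The bounded vector $x_t$ may contain a trend $t/n$, harmonics, interventions and bounded functions of past counts.

**Example 3 (Generalized linear ARMA models).** With $V$ the variance function of the family,
$$\log\mu_t=x_t^T\beta+\gamma\,(Y_{t-1}-\mu_{t-1})/V(\mu_{t-1})^{1/2}.$$
The unknown family now enters the mean as well.

The hope behind (1) is that little is lost by not knowing $F$. For independent data and a fixed $F$, this is supported by the asymptotic theory of Huang (2014) and the orthogonality result of Huang and Rathouz (2017). Zhang and Chen (2023) obtain parametric efficiency for distribution estimates in a related model, when one sample is much larger than the others. For time series, Fung and Huang (2016, Theorem 1) state a transfer principle: consistency of the correctly specified parametric estimator implies consistency of their semiparametric one. They assume stationarity, uniform ergodicity and, for simplicity, bounded responses, and they give no rate.

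Rates that avoid a parametric family are available from isotonic distributional regression (Henzi, Ziegel and Gneiting, 2021), which assumes only stochastic ordering. With a linear index and independent data, Balabdaoui, Henzi and Looser (2024) obtain the rate $n^{-1/3}$. It is not obvious that exponential families allow a uniformly better rate. There are no identically distributed residuals to pool, and the variance function may nearly vanish at arbitrarily many unknown places.

This paper proves a finite-sample transfer principle. Under the boundedness or moment conditions of Section 2, the conditional distribution can be forecast as accurately as the conditional mean, up to a constant factor and an additive $\log n$ in cumulative squared error. This is the order of the cost of one extra real parameter. The means may depend on the past in any way and may be forecast by any method.

## 2 Semiparametric GLMs and forecast accuracy

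We identify a distribution with its distribution function. The tilts of $F$ are
$$
dF_\mu(y)=\exp\{\theta y-\Gamma(\theta)\}\,dF(y),\qquad \Gamma(\theta)=\log\int e^{\theta y}\,dF(y),
$$
where $\theta=\theta(\mu)$ is chosen to give mean $\mu$. The variance of $F_\mu$ is $V(\mu)$.

The forecaster is given a scale $L>0$ and an open interval $M$ of length at most $L$. Let $\mathcal E$ be the set of all $F$ satisfying two conditions.

**C1.** Every $\mu\in M$ is the mean of a tilt of $F$.

**C2.** For every $\mu\in M$, $\ \int (y-\mu)^2e^{|y-\mu|/L}\,dF_\mu(y)\le 3V(\mu)<\infty$.

**Remark 1.** C2 is a form of Bernstein's condition. It places no positive lower bound on $V$, and $F$ may be discrete, continuous or neither. Both conditions hold for large enough $L$ if the closure of $M$ lies in the interior of the range of means. For counts with positive mass at zero, $M$ may also extend down to zero; see Appendix A.1. Thus normal, gamma, Poisson and fixed-dispersion negative-binomial families are covered, as are the families generated by zero-inflated versions of the last two.

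Forecasts are assessed in the Wasserstein distance
$$
W(P,Q)=\int|P(z)-Q(z)|\,dz .
$$
This is the integrated absolute error of the quantiles. It is also the largest error in the expectation of a 1-Lipschitz function, such as the excess $(y-c)_+$ over a capacity $c$.

Exponential families are stochastically ordered, and so
$$
W(F_\mu,F_{\mu'})=|\mu-\mu'|. \tag{2}
$$
Davis and Liu (2016) use this fact to prove stationarity. Here it provides a benchmark. A *point forecast* is any $\mathcal F_{t-1}$-measurable $m_t$ with values in $M$. A forecaster who knows $F$ and announces $F_{m_t}$ has cumulative squared error exactly $\sum_t(m_t-\mu_t)^2$.

Except where $L$ is displayed, we change location and scale so that $L=1$ and $M\subseteq(0,1)$.

## 3 Forecasting via local tilting

### 3.1 Methodology

The *cells* are $M$, its two halves, their halves, and so on. The length of a cell $I$ is $|I|$. At time $t$, let
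$$S_I=\{s<t:m_s\in I\},\qquad N_I=|S_I|.$$
If $N_I\ge1$, let $\bar Y_I$ and $\bar m_I$ be the averages of $Y_s$ and $m_s$ over $S_I$. Let $\rho_I$ be the empirical distribution of the values $Y_s-\bar Y_I$, $s\in S_I$, and define the truncated variance
$$
v_I=\int h\,d\rho_I,\qquad h(x)=\min(x^2,|x|).
$$

To fit an exponential family on $I$, put $y_j=Y_j-\bar Y_I+\bar m_I$. Over nonnegative matrices $(r_{sj})_{s,j\in S_I}$,
$$
\begin{aligned}
\text{minimize }\ &\textstyle\sum_{s,j}r_{sj}\log r_{sj}\\
\text{subject to }\ &\textstyle\sum_j r_{sj}=1&&\text{(normalization constraints)},\\
&\textstyle\sum_j r_{sj}y_j=m_s&&\text{(mean constraints)},\\
&\textstyle\sum_s r_{sj}=1&&\text{(marginal constraints)}.
\end{aligned}\tag{3}
$$
When $v_I\ge64|I|$, Lemma 2 shows that the rows of the solution are tilts of a single distribution $G$ on the points $y_j$. It also shows that $G_m$ exists for every $m\in I$.

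The forecast for a target mean $m\in M$ is the point mass at $m$ if $t=1$. For $t\ge2$, start from $I=M$ and proceed as follows.

1. If $v_I\ge64|I|$, solve (3) and return $G_m$.
2. Otherwise, let $I'$ be the half of $I$ containing $m$. If $|I|\le1/t$, or $N_{I'}=0$, or $W(\rho_{I'},\rho_I)>6|I|$, return $\rho_I$ shifted to have mean $m$.
3. Otherwise, replace $I$ by $I'$ and go to step 1.

Write $\hat P_t$ for the output with target $m=m_t$. Computing it involves $O(\log t)$ cells and at most one convex program.

**Remark 2.** Problem (3) is a finite martingale Schrödinger bridge, whose exponential form is known (Henry-Labordère, 2019; Nutz and Wiesel, 2024). Kazeykina, Ren and Wang (2026) study its computation and its stability in relative entropy. The comparison in step 2 follows the idea of Lepski (1990).

### 3.2 Theoretical guarantees

Throughout, $n\ge2$, and $C$ and $c$ denote positive absolute constants that may change between appearances. All proofs are in the Appendix.

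**Theorem 1 (Transfer).** *Assume model (1) with $\mu_t\in M$ for all $t$. Suppose that $F\in\mathcal E$, or that $F$ is any distribution on the closure of $M$. Then, for every sequence of point forecasts,*
$$
\sum_{t=1}^nE\,W^2(\hat P_t,F_{\mu_t})\le C\Big\{L^2\log n+\sum_{t=1}^nE(m_t-\mu_t)^2\Big\}.
$$

Thus any guarantee for forecasting the mean becomes a guarantee for forecasting the distribution. The constant does not depend on $F$, on the dynamics, or on how the point forecasts are made.

Two facts drive the proof. On a cell that is short compared with the variance, the average of the conditional distributions determines each of them, with an absolute Lipschitz constant (Lemma 3). There may be arbitrarily many such cells, but their squared noise levels have a universally bounded sum (Lemma 5).

Theorem 1 follows from a result that does not assume (1). Define $\|f\|_\lambda=\int e^{\lambda|z|}|f(z)|\,dz$.

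**Theorem 2 (Robustness).** *Let $(Y_t)$ be any adapted real process, and let $P_t$ be the conditional distribution of $Y_t$ given $\mathcal F_{t-1}$. For every sequence of point forecasts,*
$$
\sum_{t=1}^nE\,W^2(\hat P_t,P_t)\le C\Big\{\log n+\inf_{F\in\mathcal E}\sum_{t=1}^nE\|P_t-F_{m_t}\|_{3/4}^2\Big\}.
$$

For distributions on $[0,1]$, the weighted distance on the right is at most $e^{3/4}W$.

Parametric mean models can be handled by taking $m_t$ to be an exponentially weighted average over a finite grid.

**Corollary 1 (Unknown mean parameters).** *Assume the conditions of Theorem 1. Let $\beta$ range over a subset of the unit ball of $\mathbb R^d$, and let $\Lambda\ge1$ be known. The true means are assumed to come from one of the following known models, whose members are $\mathcal F_{t-1}$-measurable and take values in $M$.*

*(a) Suppose that $\mu_t=\mu_t(\beta)$, where $|\mu_t(\beta)-\mu_t(\tilde\beta)|\le\Lambda|\beta-\tilde\beta|$ for $t\le n$. Then point forecasts can be constructed from the data so that*
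$$\sum_{t=1}^nE\,W^2(\hat P_t,F_{\mu_t})\le Cd\log(n\Lambda).$$

*(b) Suppose that $\mu_t=\mu_t(\beta,V)$, where $V$ ranges over the variance functions from $\mathcal E$ that are at least a known $v_0>0$ on $M$. Suppose also that, for $t\le n$,*
$$|\mu_t(\beta,V)-\mu_t(\tilde\beta,\tilde V)|\le\Lambda\big(|\beta-\tilde\beta|+\sup\nolimits_M|V-\tilde V|\big).$$
*Then the same holds with the bound $C\{d\log(n\Lambda)+v_0^{-1}\log^2(n\Lambda)\}$.*

**Examples 1–3 (continued).** In Example 1 we may take $\Lambda=2n$. The cumulative error is then at most $C\log n$, uniformly over the coefficients and over all $F$ on $[0,1]$ for which the model is defined. In Example 2, part (a) applies when $\beta$ is bounded and $F\in\mathcal E$. In Example 3, part (b) applies with a given starting value and bounded responses, covariates and parameters, provided that $F\in\mathcal E$, $V\ge v_0$, the recursion stays in $M$, and $|\gamma|$ is small enough to make it a contraction.

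**Remark 3.** The logarithm comes from forecasting sequentially. Suppose that (1) holds with $F\in\mathcal E$ and known constants $m_t=\mu_t\in M$. Let $\tilde P_t$ be the output at time $n+1$ with target $\mu_t$. Then
$$n^{-1}\sum_{t=1}^n E\,W^2(\tilde P_t,F_{\mu_t})\le CL^2/n.$$
On average, the $n$ fitted distributions are therefore as accurate, in order of magnitude, as one empirical distribution based on $n$ observations.

## 4 Optimality

The mean of any forecast $Q_t$ is within $W(Q_t,F_{\mu_t})$ of $\mu_t$. Forecasting the distribution is therefore at least as hard as forecasting the mean, which accounts for the second term in Theorem 1. The next result shows that the first term is also needed, and that its size depends on the exponential structure.

**Theorem 3 (Lower bounds).** *Consider independent responses in $\{0,\frac12,1\}$ with known, nonrandom means, and any rule producing forecasts $Q_t$.*

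*(a) There is a model (1) for which $\sum_{t=1}^nE\,W^2(Q_t,P_t)\ge c\log n$.*

*(b) There is a family of response distributions, indexed by the mean and having monotone likelihood ratio, and a sequence of means, for which $\sum_{t=1}^nE\,W^2(Q_t,P_t)\ge cn^{1/3}$.*

## 5 Discussion

For bounded responses, or bounded means under a Bernstein condition, the worst-case price of leaving the exponential family unspecified is of order $\log n$ in cumulative squared Wasserstein error. No probabilistic property of the dynamics has to be established first. This matters because stationarity and ergodicity are often the hardest part of the theory of observation-driven models.

The results have limits. They concern the procedure of Section 3.1, not the maximum empirical likelihood estimator, and they do not address tests for $\beta$. The interval $M$ and the scale $L$ must be supplied. Models with unbounded means, such as an unrestricted Poisson autoregression, are covered only by Theorem 2, which charges for excursions outside $M$. The numerical thresholds were chosen for ease of proof, and we have not studied their practical performance.

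## Appendix

### A.1 Preliminaries

Write $P^\circ$ for $P$ shifted to mean zero. The means of $P$ and $Q$ differ by at most $W(P,Q)$, so $W(P^\circ,Q^\circ)\le2W(P,Q)$.

For $Y\sim P$ with mean $\mu$ and finite variance, put
$$
H_P(z)=E\{(Y-\mu)1(Y>z)\}=(z-\mu)\{1-P(z)\}+\int_z^\infty\{1-P(y)\}\,dy. \tag{4}
$$
Then $H_P\ge0$, and Fubini's theorem gives
$$
\int gH_P\,dz=E\Big\{(Y-\mu)\int_\mu^Yg(z)\,dz\Big\}\qquad(g\ge0). \tag{5}
$$
In particular, $H_P$ integrates to the variance.

In any exponential family, $\partial_\theta F_\mu(z)=-H_{F_\mu}(z)$ and $d\mu/d\theta=V(\mu)$. Hence
$$
\partial_\mu F_\mu(z)=-k_\mu(z),\qquad k_\mu=H_{F_\mu}/V(\mu). \tag{6}
$$
The function $k_\mu$ is a probability density, the zero-bias density of Goldstein and Reinert (1997). This proves stochastic ordering and (2).

**Lemma 1.** *Let $F\in\mathcal E$, $\mu\in M$, $Y\sim F_\mu$ and $\varepsilon=Y-\mu$. Then:*

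*(i) $V(\mu)\le1.21$ and $|V'(\mu)|\le2$;*

*(ii) $V(\mu)/3\le Eh(\varepsilon)\le V(\mu)$;*

*(iii) $\Pr(|\varepsilon|\ge x)\le3V(\mu)x^{-2}e^{-x}$ for $x>0$;*

*(iv) $\|k_\mu\|_\lambda\le(3e)^\lambda$ for $0\le\lambda\le1$.*

*Proof.* Let $U$ have the law of $|\varepsilon|$ under $\varepsilon^2\,dF_\mu/V(\mu)$. Condition C2 says that $Ee^U\le3$. By Jensen's inequality,
$$EU\le\log3,\qquad Ee^{-U}\ge1/3,\qquad Ee^{\lambda U}\le3^\lambda.$$
Both $V^{1/2}$ and $|V'|=|E\varepsilon^3|/V$ are at most $E|\varepsilon|^3/V=EU$, giving (i). Part (ii) follows from $x^2e^{-|x|}\le h(x)\le x^2$, and (iii) is Markov's inequality. Finally, (5) and $|\mu|\le1$ give $\|k_\mu\|_\lambda\le e^\lambda Ee^{\lambda U}$. ∎

We can now justify Remark 1, in the original units. By Jensen's inequality it suffices that $E(\varepsilon^2e^{x|\varepsilon|})/V(\mu)$ be bounded on $M$ for some $x>0$. On compact subsets of the interior of the mean range, this follows by continuity.

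For counts with $M=(0,b)$ and $b$ interior to the mean range, the law of $Y$ given $Y\ge1$ increases stochastically with $\mu$. For small $x$, the numerator is thus at most a fixed multiple of $\mu^2+\Pr(Y\ge1)$. The denominator is at least $\Pr(Y=0)\max\{\mu^2,\Pr(Y\ge1)\}$, and $\Pr(Y=0)$ is bounded below on $M$.

### A.2 The local fit

**Lemma 2.** *If $v_I\ge64|I|$, then (3) has a unique solution, whose rows are the tilts $G_{m_s}$ of one distribution $G$. For every $\mu\in I$, the tilt $G_\mu$ exists, $W(G_\mu^\circ,\rho_I)\le2|I|$, and its variance satisfies $V_G(\mu)\ge60|I|$.*

*Proof.* Let $c_j$ be $y_j-\bar m_I$ clipped to $[-1,1]$, with average $\bar c$. Since $N_I^{-1}\sum_j(c_j-\bar c)y_j=v_I$, the matrix
$$
r_{sj}=N_I^{-1}\{1+(m_s-\bar m_I)(c_j-\bar c)/v_I\}
$$
satisfies the constraints. It is strictly positive because $2|I|<v_I$.

The objective is strictly convex on a compact set, so it has a unique minimizer. The minimizer is strictly positive, because a positive feasible matrix exists and $x\log x$ has slope $-\infty$ at zero. Lagrange multipliers give $r_{sj}=p_j\exp(b_s+\theta_sy_j)$ with $p_j>0$. Let $G$ have masses proportional to $p_j$.

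The largest $y_j-\bar m_I$ is at least $\frac12\int|x|\,d\rho_I\ge v_I/2>|I|$. Likewise, the smallest is below $-|I|$. Hence $G_\mu$ exists for all $\mu\in I$.

By the marginal constraints, $N_I^{-1}\sum_sG_{m_s}$ is $\rho_I$ shifted by $\bar m_I$. By (2), this average is within $|I|$ of $G_\mu$, so $W(G_\mu^\circ,\rho_I)\le2|I|$. As $h$ is 2-Lipschitz,
$$V_G(\mu)\ge\int h\,dG_\mu^\circ\ge v_I-4|I|\ge60|I|.\qquad∎$$

**Lemma 3.** *Let $F\in\mathcal E$ and let $I$ be a cell. Let $G$ have finite support, with $G_\mu$ defined and $V_G(\mu)\ge60|I|$ for all $\mu\in I$. Then, for any $m,u_1,\ldots,u_N\in I$,*
$$
W(F_m,G_m)\le2\Big\|\frac1N\sum_{s=1}^N(F_{u_s}-G_{u_s})\Big\|_{1/3}.
$$

*Proof.* Parametrize $\mu\in I$ by the tilt $\theta$ that takes $G_m$ to $G_\mu$. Since $d\theta=d\mu/V_G$, this tilt ranges over an interval $\Theta\ni0$ of length at most $1/60$.

Put $\Delta_\theta=F_\mu-G_\mu$. The two means agree, so
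$$\int\Delta_\theta\,dz=0,\qquad V-V_G=-2\int z\Delta_\theta(z)\,dz.$$
By (6) and (4),
$$
\partial_\theta\Delta_\theta=H_{G_\mu}-V_Gk_\mu=(z-\mu)\Delta_\theta+\int_z^\infty\Delta_\theta+(V-V_G)k_\mu .
$$
We remove the unbounded factor $z$ by setting $D_\theta(z)=e^{-\theta z}\Delta_\theta(z)$. Then
$$
\partial_\theta D_\theta=-\mu D_\theta+e^{-\theta z}\int_z^\infty\Delta_\theta+(V-V_G)e^{-\theta z}k_\mu. \tag{7}
$$

We bound the three terms in the norm $\|\cdot\|_{1/4}$, using $|\theta|\le1/12$. The first has norm at most $\|D_\theta\|_{1/4}$. For the second, Fubini's theorem gives
$$
\int_0^\infty e^{(1/4-\theta)z}\int_z^\infty|\Delta_\theta(y)|\,dy\,dz\le6\int_0^\infty e^{y/4}|D_\theta(y)|\,dy.
$$
On $z<0$, use $\int_z^\infty\Delta_\theta=-\int_{-\infty}^z\Delta_\theta$ in the same way. The second term thus has norm at most $6\|D_\theta\|_{1/4}$. For the third,
$$|V-V_G|\le2\sup_z\big(|z|e^{-|z|/6}\big)\|D_\theta\|_{1/4}=(12/e)\|D_\theta\|_{1/4},$$
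and $\|e^{-\theta z}k_\mu\|_{1/4}\le(3e)^{1/3}$ by Lemma 1(iv). Its norm is therefore at most $9\|D_\theta\|_{1/4}$. Altogether,
$$\|\partial_\theta D_\theta\|_{1/4}\le16\|D_\theta\|_{1/4}.$$

Let $\kappa(z)=\int_\Theta|\partial_\theta D_\theta(z)|\,d\theta$, so that $|D_\theta-D_0|\le\kappa$. The norms $\|D_\theta\|_{1/4}$ are bounded, by Lemma 1(iii) and the finite support of $G$. Hence $\|\kappa\|_{1/4}$ is finite, and
$$\|\kappa\|_{1/4}\le\tfrac{16}{60}\big(\|D_0\|_{1/4}+\|\kappa\|_{1/4}\big).$$
It follows that $\|\kappa\|_{1/4}\le\frac12\|D_0\|_{1/4}$.

Let $\theta_s$ correspond to $u_s$. The average in the lemma is $\bar\Delta(z)=N^{-1}\sum_se^{\theta_sz}D_{\theta_s}(z)$. With $A(z)=N^{-1}\sum_se^{\theta_sz}\ge e^{-|z|/12}$, we have $|\bar\Delta-AD_0|\le A\kappa$. Therefore
$$|D_0|\le e^{|z|/12}|\bar\Delta|+\kappa.$$
Taking norms gives $\|D_0\|_{1/4}\le2\|\bar\Delta\|_{1/3}$. Since $D_0=F_m-G_m$, the lemma follows. ∎

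### A.3 The error of a single forecast

Fix $F\in\mathcal E$. At time $t$, define
$$
\eta_t(I)=\Big\|\frac1{N_I}\sum_{s\in S_I}\{1(Y_s\le\cdot)-F_{m_s}\}\Big\|_{1/3},
$$
with $\eta_t(I)=\infty$ if $N_I=0$. Call $I$ *accurate* if $\eta_t(I)\le|I|$. Define two nonrandom collections of cells,
$$
\mathcal T=\{I\ne M:\inf\nolimits_IV<432|I|\},\qquad
\mathcal T_0=\{I\in\mathcal T:\sup\nolimits_IV\ge56|I|\}.
$$
By Lemma 1(i), $54|I|\le V\le434|I|$ throughout any $I\in\mathcal T_0$. Each point therefore belongs to at most four cells of $\mathcal T_0$. Put
$$
c_t(I)=\begin{cases}|I|^2&\text{if $I$ is not accurate},\\ \eta_t(I)^2\,1(I\in\mathcal T_0)&\text{if $I$ is accurate}.\end{cases}
$$

**Lemma 4.** *For any data, any $t\ge2$ and any target $m\in M$, the output $Q$ satisfies*
$$
W^2(Q,F_m)\le C\Big\{t^{-2}+\eta_t(M)^2+\sum_{I\in\mathcal T:\ m\in I,\ |I|>1/(2t)}c_t(I)\Big\}.
$$

*Proof.* Write $\eta=\eta_t$. We begin with three observations about cells $I\ni m$ with $N_I\ge1$.

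First, (2) and centring give
$$
W(\rho_I,F_m^\circ)\le2\eta(I)+2|I|. \tag{8}
$$
If $I$ is accurate, then $|v_I-\int h\,dF_m^\circ|\le8|I|$. For such a cell, Lemma 1(ii) shows that
$$
v_I\ge64|I|\ \Rightarrow\ V(m)\ge56|I|,\qquad v_I<64|I|\ \Rightarrow\ V(m)<216|I|. \tag{9}
$$

Second, suppose that the procedure visits $I$. Summing the thresholds of step 2 along the remaining path, and using Lemma 2 if the path ends in a fit, gives $W(Q^\circ,\rho_I)\le12|I|$. Both $Q$ and $F_m$ have mean $m$, so
$$
W(Q,F_m)\le14|I|+2\eta(I). \tag{10}
$$

Third, suppose that the procedure solves (3) on an accurate cell $I$. Let $\pi$ be the empirical distribution of its responses and let $\bar F=N_I^{-1}\sum_sF_{m_s}$. The average of the $G_{m_s}$ is $\pi(\cdot-a)$, where $a=\bar m_I-\bar Y_I$ and $|a|\le\eta(I)\le1$. By Lemma 1(iii),
$$
\|\pi(\cdot-a)-\bar F\|_{1/3}\le e^{1/3}\eta(I)+|a|e^{1/3}\int e^{|y|/3}\,d\bar F(y)\le C\eta(I).
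$$
Lemmas 2 and 3 then give
$$
W(Q,F_m)\le C\eta(I). \tag{11}
$$

Now, if $M$ is not accurate, (10) bounds the error by $16\eta(M)$. Otherwise, let $I$ be the last visited cell such that it and all its predecessors are accurate.

If (3) is solved on $I$, use (11). When $I\ne M$, applying (9) to $I$ and its parent shows that $I\in\mathcal T_0$. Also $|I|>1/(2t)$, because the procedure did not stop at the parent.

If (3) is not solved on $I$, then (10) bounds the error by $16|I|$. This suffices when $|I|\le1/t$. When $|I|>1/t$, the half $I'$ containing $m$ belongs to $\mathcal T$ by (9). It cannot be accurate: otherwise (8) would give $W(\rho_{I'},\rho_I)\le6|I|$, and $I'$ would be visited, contrary to the choice of $I$. Hence $c_t(I')=|I|^2/4$, which completes the proof. ∎

### A.4 The total noise over all cells

For a cell $I$, define
$$
q_I(z)=\sup_{\mu\in I}F_\mu(z)\{1-F_\mu(z)\},\qquad J_I=\int e^{|z|/3}q_I(z)^{1/2}\,dz>0.
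$$
This is a weighted version of the functional that governs the Wasserstein error of an empirical distribution (del Barrio, Giné and Matrán, 1999).

**Lemma 5.** *For every $F\in\mathcal E$, $\ J_M^2+\sum_{I\in\mathcal T}J_I^2\le C$.*

*Proof.* Let $\tau_\mu(z)$ equal $F_\mu(z)$ for $z<\mu$ and $1-F_\mu(z)$ for $z\ge\mu$. Put $J(\mu)=\int e^{|z|/3}\tau_\mu(z)^{1/2}\,dz$. We first prove that
$$
\int_M\frac{J(\mu)^2}{V(\mu)}\,d\mu\le C. \tag{12}
$$

By Lemma 1(iii), the region $z\notin[-1,2]$ contributes at most $CV(\mu)^{1/2}$ to $J(\mu)$. For the remaining region, let $\Gamma^*$ be the convex conjugate of $\Gamma$, and put
$$B(z,\theta)=\Gamma^*(z)+\Gamma(\theta)-\theta z\ge0.$$
Chernoff's inequality gives $\tau_\mu(z)\le e^{-B(z,\theta(\mu))}$. Since $d\theta=d\mu/V$, it is enough to show that
$$
\int\Big(\int_{-1}^2e^{-B(z,\theta)/2}\,dz\Big)^2d\theta\le108. \tag{13}
$$

We use a one-dimensional argument of Santaló type. Expand the square and write the two variables as $s+x$ and $s-x$. Then $s\in[-1,2]$, $|x|\le3/2$, and the Jacobian is 2. Unless $s$ is interior to the set where $\Gamma^*$ is finite, the integrand vanishes for $x\ne0$. For interior $s$, it equals $e^{-g(x)}e^{-B(s,\theta)}$, where
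$$
g(x)=\tfrac12\{\Gamma^*(s+x)+\Gamma^*(s-x)\}-\Gamma^*(s).
$$
The function $g$ is even, convex and lower semicontinuous. It is continuous at zero, with $g(0)=0$.

Let $w$ be the largest point of $(0,3/2]$ with $g(w)\le1$. Convexity gives $g(x)\ge x/w$ for $w<x\le3/2$, so
$$\int_{|x|\le3/2}e^{-g(x)}\,dx\le3w.$$
Let $p$ be a subgradient of $\Gamma^*$ at $s$. The two numbers $\Gamma^*(s\pm w)-\Gamma^*(s)\mp pw$ are nonnegative and have sum at most 2. Using $\Gamma(\theta)\ge\theta(s\pm w)-\Gamma^*(s\pm w)$, we obtain
$$B(s,\theta)\ge(w|\theta-p|-2)_+,\qquad\text{and so}\qquad\int e^{-B(s,\theta)}\,d\theta\le6/w.$$
The left side of (13) is thus at most $2\cdot3\cdot18=108$. This proves (12).

Now let $I\in\mathcal T$ have neighbouring cells $I^-$ and $I^+$ of the same length. For any $\mu^\pm\in I^\pm$, stochastic ordering gives
$$J_I\le C|I|+J(\mu^-)+J(\mu^+).$$
Squaring and averaging over $\mu^\pm$,
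$$
J_I^2\le C|I|^2+\frac3{|I|}\int_{I^-\cup I^+}J(\mu)^2\,d\mu .
$$
By Lemma 1(i), $V\le436|I|$ on $I^-\cup I^+$. A given $\mu$ lies in $I^-\cup I^+$ for at most two cells of each length, so the sum of $1/|I|$ over such $I\in\mathcal T$ is at most $C/V(\mu)$. Also $\sum_I|I|^2\le2$. By (12), these cells contribute at most $C$ in total.

It remains to treat $M$ and the two end cells of each length. For any cell, Lemma 1(iii) gives
$$J_I\le C|I|+C(\sup\nolimits_IV)^{1/4}.$$
Here we use $\min(1,u)\le u^{1/2}$ within distance one of $I$, and the exponential tail beyond that. Thus $J_M\le C$. For $I\in\mathcal T$ we get $J_I^2\le C|I|^{1/2}$, which is summable over the end cells. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Fix $F\in\mathcal E$ and put $\delta_t=\|P_t-F_{m_t}\|_{3/4}$. We may assume that $\sum_tE\delta_t^2<\infty$. Since $W(P_t,F_{m_t})\le\delta_t$, it suffices to bound $\sum_tE\,W^2(\hat P_t,F_{m_t})$. The first term of this sum is at most $1.21$. For the others we use Lemma 4.

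*Step 1: a martingale bound.* Fix a cell $I$. Let $s_1<s_2<\cdots$ be the times $s\le n$ at which $m_s\in I$. Put
$$
X_k=\sum_{i\le k}\{1(Y_{s_i}\le\cdot)-P_{s_i}\},\qquad \bar\delta_k=\frac1k\sum_{i\le k}\delta_{s_i},
$$
where terms are zero if $s_i$ does not exist. The event that $s$ is among $s_1,\ldots,s_k$ belongs to $\mathcal F_{s-1}$. Orthogonality of martingale differences therefore gives
$$
EX_k(z)^2=E\sum_{i\le k}P_{s_i}(z)\{1-P_{s_i}(z)\}\le kq_I(z)+E\sum_{i\le k}|P_{s_i}(z)-F_{m_{s_i}}(z)|.
$$
Let $\omega(z)=e^{|z|/3}q_I(z)^{1/2}+J_Ie^{-|z|/12}$, which integrates to $25J_I$. By the Cauchy–Schwarz inequality,
$$
E\|X_k\|_{1/3}^2\le25J_I\int\frac{e^{2|z|/3}EX_k(z)^2}{\omega(z)}\,dz\le25\Big(kJ_I^2+E\sum_{i\le k}\delta_{s_i}\Big). \tag{14}
$$
At time $t=s_{k+1}$, with $k\ge1$,
$$
\eta_t(I)\le\|X_k\|_{1/3}/k+\bar\delta_k. \tag{15}
$$
Hardy's inequality states that $\sum_k\bar\delta_k^2\le4\sum_i\delta_{s_i}^2$. For $I=M$, it combines with (14) and (15) to give
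$$
\sum_{t=2}^nE\eta_t(M)^2\le CJ_M^2\log n+C\sum_tE(\delta_t/t+\delta_t^2)\le C\log n+C\sum_tE\delta_t^2. \tag{16}
$$

*Step 2: the cost of a cell in $\mathcal T$.* Let $k_0=\lceil1/|I|\rceil$. Since $c_t(I)\le|I|^2$, the times $s_1,\ldots,s_{k_0}$ contribute at most $2|I|$. At $t=s_{k+1}$ with $k\ge k_0$, (15) gives
$$
c_t(I)\le\frac{4\|X_k\|_{1/3}^2}{k^2}+|I|^2\,1(\bar\delta_k>|I|/2)+2\bar\delta_k^2\,1(I\in\mathcal T_0). \tag{17}
$$
We sum these three terms over $k$, using the function
$$\varphi_I(\delta)=\min(\delta|I|,\ \delta^3/|I|).$$

For the first term, put $a_i=1/\max(i,k_0)\le|I|$. By (14),
$$
\sum_{k=k_0}^n\frac{E\|X_k\|_{1/3}^2}{k^2}\le CJ_I^2\log n+50E\sum_i\delta_{s_i}a_i.
$$
For $0<a\le|I|$ we have $\delta a\le\varphi_I(\delta)+a^{3/2}|I|^{1/2}$. Indeed, the first summand suffices if $\delta^2\ge a|I|$, and the second suffices otherwise. Moreover, $\sum_ia_i^{3/2}\le3|I|^{1/2}$. Hence
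$$\sum_i\delta_{s_i}a_i\le\sum_i\varphi_I(\delta_{s_i})+3|I|.$$

For the second term, let $K$ be the largest $k\le n$ with $\bar\delta_k>|I|/2$, if there is one. Then
$$K|I|/4\le\sum_i\delta_{s_i}1(\delta_{s_i}>|I|/4).$$
The second term therefore sums to at most $K|I|^2\le64\sum_i\varphi_I(\delta_{s_i})$.

Hardy's inequality handles the third term. We conclude that
$$
E\sum_{t:\,m_t\in I}c_t(I)\le C\Big[J_I^2\log n+|I|+E\sum_{t:\,m_t\in I}\big\{\varphi_I(\delta_t)+\delta_t^2\,1(I\in\mathcal T_0)\big\}\Big]. \tag{18}
$$

*Step 3: summation over cells.* Sum (18) over $I\in\mathcal T$ with $|I|>1/(2n)$. By Lemma 5, the first term contributes at most $C\log n$. The cells of each length partition $M$, so the second also contributes at most $C\log n$. For each $t$, summing two geometric series gives
$$\sum_{I\ni m_t}\varphi_I(\delta_t)\le4\delta_t^2,$$
and $m_t$ belongs to at most four cells of $\mathcal T_0$. The remaining terms thus contribute at most $C\sum_tE\delta_t^2$. Together with (16) and Lemma 4, this proves the theorem. ∎

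*Proof of Theorem 1.* If $F\in\mathcal E$, then (6) and Lemma 1(iv) give
$$\|F_{\mu_t}-F_{m_t}\|_{3/4}\le5|\mu_t-m_t|.$$
Apply Theorem 2 and restore the scale.

If $F$ is supported on the closure of $M$, add mass $\epsilon$ at each endpoint and normalize. The resulting distribution $F^\epsilon$ belongs to $\mathcal E$, because $e<3$. For each fixed $\theta$, the $\theta$-tilt of $F^\epsilon$ and its mean converge to those of $F$ as $\epsilon\to0$. By (2), $W(F^\epsilon_{\mu_t},F_{\mu_t})\to0$ almost surely. Apply Theorem 2 with $F^\epsilon$, and let $\epsilon\to0$ using bounded convergence. ∎

*Proof of Remark 3.* Use Lemma 4 at time $n+1$ and sum over the $n$ targets. Since $c_{n+1}(I)\le\eta_{n+1}(I)^2$, the total squared error is at most
$$C\Big\{1+\sum_IN_I\,\eta_{n+1}(I)^2\Big\},$$
where the sum is over cells in $\mathcal T\cup\{M\}$ with $N_I\ge1$. The $N_I$ are nonrandom and every $\delta_t$ is zero, so (14) bounds each expected summand by $25J_I^2$. Lemma 5 finishes the proof. ∎

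### A.6 Proof of Corollary 1

We use the standard argument for exponential weights; see, for example, Yang (2004). Consider $N$ candidate sequences of point forecasts $f_{t1},\ldots,f_{tN}$, one of which is within $2/n$ of $\mu_t$ for all $t\le n$. Let $m_t=\sum_jw_{tj}f_{tj}$, with weights summing to one and
$$w_{tj}\propto\exp\Big\{-\frac1{16}\sum_{s<t}(Y_s-f_{sj})^2\Big\}.$$

Put $\varepsilon_t=Y_t-\mu_t$ and $g_{tj}=f_{tj}-\mu_t\in[-1,1]$. Under either assumption on $F$, we have $E(e^{x\varepsilon_t}\mid\mathcal F_{t-1})\le e^{2x^2}$ for $|x|\le1$. Define
$$Z_t=\sum_j\exp\Big\{-\frac1{16}\sum_{s\le t}(g_{sj}^2-2g_{sj}\varepsilon_s)\Big\}.$$
Then
$$
E(Z_t/Z_{t-1}\mid\mathcal F_{t-1})\le\sum_jw_{tj}e^{-g_{tj}^2/32}\le1-\frac1{33}\sum_jw_{tj}g_{tj}^2\le1-\frac{(m_t-\mu_t)^2}{33}.
$$
By Jensen's inequality, $E\log Z_n\le\log N-\sum_tE(m_t-\mu_t)^2/33$. Keeping only the good candidate in $Z_n$ gives $E\log Z_n\ge-1$. Hence
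$$
\sum_{t=1}^nE(m_t-\mu_t)^2\le33(1+\log N). \tag{19}
$$
For (a), take a $1/(n\Lambda)$-net of the parameter set, with $N\le(3n\Lambda)^d$, and apply Theorem 1.

For (b) we also need a net of variance functions. Fix $\mu\in M$, write $V=V(\mu)$, and let $\chi(\zeta)=\int e^{\zeta(y-\mu)}\,dF_\mu(y)$. For complex $|\zeta|\le1/10$, the proof of Lemma 1 gives $|\chi''-V|\le(3^{1/10}-1)V$. Integrating, $|\chi'|\le0.12V$ and $|\chi-1|\le0.01$. It follows that
$$|(\log\chi)''-V|\le V/2.$$
For complex $|u|<V/20$, the map $\zeta\mapsto\zeta-\{(\log\chi)'(\zeta)-u\}/V$ is therefore a contraction of this disc. Its fixed point $\zeta(u)$ is analytic in $u$. Thus $V(\mu+u)=(\log\chi)''\{\zeta(u)\}$ extends analytically to $|u|<v_0/20$, with modulus at most 2.

Cover $M$ by at most $C/v_0$ intervals of radius $v_0/40$. Let $\epsilon\le1/2$. By Cauchy's estimates, $V$ is approximated within $\epsilon$ on each interval by a Taylor polynomial of degree $C\log(1/\epsilon)$, whose rescaled coefficients are bounded by 2. Rounding the coefficients and adjusting constants gives an $\epsilon$-net within the class, of log-cardinality at most $Cv_0^{-1}\log^2(1/\epsilon)$. Take $\epsilon=1/(n\Lambda)$, combine this net with the net for $\beta$, and use (19) and Theorem 1. ∎

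### A.7 Proof of Theorem 3

For $\mu\in[0.4,0.6]$ and $p\in[0.3,0.4]$, let $R_{\mu,p}$ put masses
$$1-\mu-p/2,\qquad p,\qquad\mu-p/2$$
at $0$, $\frac12$ and $1$. Its mean is $\mu$, and its Fisher information for $p$ is at most 6. A forecast $Q$ gives an estimate $\hat p=1-2\int|y-\frac12|\,dQ$, which satisfies $|\hat p-p|\le2W(Q,R_{\mu,p})$.

Fix $K\le n$, and let the means cycle through $u_i=0.4+i/(5K)$, $i=1,\ldots,K$. At mean $u_i$, draw the response from $R_{u_i,p_i}$. Give the $p_i$ independent cosine-squared priors on $[0.3,\ 0.3+1/(20K)]$. Each prior has Fisher information $1600\pi^2K^2$.

For a smooth prior density vanishing at its endpoints, the van Trees inequality bounds the Bayes mean squared error below by the reciprocal of the expected data information plus the prior information (Gill and Levit, 1995). Observations at the other means carry no information about $p_i$. Averaged over the prior, the cumulative error is therefore at least
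$$
\frac K4\sum_{k=0}^{\lfloor n/K\rfloor-1}\frac1{6k+1600\pi^2K^2}. \tag{20}
$$
Some fixed choice of the $p_i$ has at least this error.

When $K=1$, the responses are identically distributed, so (1) holds with $F=R_{u_1,p_1}$. Expression (20) is at least $c\log n$, proving (a).

When $K=\lceil n^{1/3}\rceil$, expression (20) is at least $cn^{1/3}$. Interpolate the $p_i$ linearly, keeping the function constant to the left of $u_1$. This gives a function $p(\mu)$ with $|p'|\le1/4$. Along the family $R_{\mu,p(\mu)}$, the logarithmic derivatives of the three masses are respectively below $-1$, between $-1$ and $1$, and above $1$. The family thus has monotone likelihood ratio, proving (b). ∎
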